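# Directional Graph Networks Climb the Weisfeiler–Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

*The power of $k$ Laplacian eigenvectors is linear in $k$*

## Abstract

Directional graph networks (DGNs) aggregate messages along the gradients of Laplacian eigenvectors, and Beaini et al. proved that they are strictly more discriminative than the 1-WL test. We determine how far this gain extends. Consider DGNs that use the first $k$ eigenvectors, with simple eigenvalues and random signs. We show that the least Weisfeiler–Leman dimension that bounds them is $\Theta(k)$. It is at most $\lceil k/2\rceil+1$, with equality for $k\le6$, and at least $k/8$ for large $k$. Hence no fixed level of the hierarchy bounds DGNs, even on unweighted, unlabelled graphs of maximum degree 6. For any test of fixed dimension at least two, $(1/2+o(1))k$ marked nodes are necessary and sufficient to match these networks. Finally, removing the sign ambiguity by absolute values keeps the network within the two-dimensional test for every $k$.

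## 1 Introduction

Ordinary message passing cannot separate graphs that colour refinement, the 1-WL test, fails to distinguish [17, 24]. Beaini et al. [3] proposed to guide the aggregation by the low-frequency eigenvectors of the Laplacian. Their Theorem 2.5 states that the resulting DGNs are strictly more powerful than 1-WL. Strictness is shown on one pair of graphs with one eigenvector. The theorem gives no upper bound and does not say what further eigenvectors add.

Much of the later theory concerns networks that remove the sign of each eigenvector separately, or that use eigenspace projections [16]. Zhang, Zhao and Maron [25] bounded a large class of these by the two-dimensional test, often called 3-WL in machine learning. Flora et al. [9] studied the truncated versions. Recently, Hordan, Dym and Seppelt [12] showed that no WL level distinguishes all multigraphs with simple adjacency spectrum, whereas a canonical form of the full eigendecomposition does. These results leave open what the *lowest $k$* eigenvectors of an ordinary graph give to a message passing network.

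We answer this question up to a constant factor in the WL hierarchy, exactly for $k\le6$, and with the sharp leading constant in the hierarchy of node-marking tests [19, 26]. The upper bounds apply to every message passing network that receives the eigenvectors as features, under sign augmentation or frame averaging [18]. The lower bounds need only the mean and directional derivative aggregators of [3], and they hold for every choice of signs.

## 2 Theoretical development

### 2.1 Intuitive overview

The two-dimensional test can compute each product $\phi_i(u)\phi_i(v)$. What it lacks is a simultaneous choice of the $k$ signs. An eigenvector that takes opposite values on two similar nodes tells them apart, whichever sign it is given. We arrange for the first $k$ eigenvectors to do this on $k$ chosen pairs of a Cai–Fürer–Immerman graph [5]. Message passing can then solve the parity problem hidden in that graph.

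Conversely, marking one node in the support of each eigenvector fixes all the signs, but this is wasteful. Signs that never meet during message passing can be handled one at a time, without marks. When two signs first meet at a node, marking that node fixes both. This works even if both eigenvectors vanish there.

### 2.2 Overview of the theoretical contributions

**Comparison with the WL hierarchy.** The dimension needed to match $k$ eigenvectors is linear in $k$, and the number of marks needed is asymptotic to $k/2$ (theorem 2.1).

**Upper and lower bounds.** One mark pays for two signs (theorem 2.2). Any base graph with $k$ independent cycles gives a parity problem that $k$ eigenvectors solve (theorem 2.3).

**Choice of eigenbasis.** Absolute values remove all power beyond dimension two. With repeated eigenvalues, the relevant parameter is the dimension of the eigenspaces used (theorems 2.4 and 2.5).

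### 2.3 Networks and tests

Graphs are finite, simple and unweighted, and may have node labels. Inputs to a network are connected. The Laplacian $L=D-A$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenvectors $\phi_i$. A connected graph is **$k$-simple** if $\lambda_1,\dots,\lambda_k$ exist and have multiplicity one.

Following [3], put $F^i_{vu}=\phi_i(u)-\phi_i(v)$ for $u\sim v$, fix $\epsilon>0$, and set

$$
(B^i_{av}x)(v)=\frac{\sum_{u\sim v}|F^i_{vu}|\,x(u)}{\sum_{u\sim v}|F^i_{vu}|+\epsilon},\qquad
(B^i_{dx}x)(v)=\frac{\sum_{u\sim v}F^i_{vu}\,(x(u)-x(v))}{\sum_{u\sim v}|F^i_{vu}|+\epsilon}. \tag{1}
$$

A layer of a **DGN with $k$ eigenvectors** applies a ReLU multilayer perceptron (MLP) to $x(v)$, the degree of $v$, the mean of $x$ over its neighbours, and the aggregates (1) for $1\le i\le k$. In [3], the degree is supplied by degree scalers. The output is an MLP of the averaged final features. The signs of the $\phi_i$ are independent and uniform, as in the reflection augmentation of [3].

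**Definition 1 (Separation).** A DGN *separates* two graphs if its output distributions on them differ. It *decides* $(G_0,G_1)$ if it outputs $b$ on $G_b$ for every choice of signs.

We use the convention of [5], also called folklore WL. Two graphs are $d$-WL-equivalent exactly when they satisfy the same sentences of the counting logic $C^{d+1}$. Equivalently, Duplicator wins the bijective game with $d+1$ pebble pairs [11]. Thus our 2-WL is the 3-WL of [25].

**Definition 2 (Marks).** For a tuple $\bar u$ of nodes, $(G,\bar u)$ is $G$ with an additional label $j$ on $u_j$. The test *$d$-WL with $m$ marks* compares the multisets of $d$-WL classes of $(G,\bar u)$ over all $\bar u\in V(G)^m$.

### 2.4 Comparison with the Weisfeiler–Leman hierarchy

Consider all pairs of $k$-simple graphs that are separated by some DGN with $k$ eigenvectors. Let $\mathrm{wl}(k)$ be the least $d$ such that $d$-WL distinguishes all these pairs. Let $\mathrm{mk}_d(k)$ be the least $m$ such that $d$-WL with $m$ marks does so. Let $\tau(k)$ be the largest treewidth of a connected graph with cyclomatic number $|E|-|V|+1=k$.

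**Theorem 2.1 (Comparison with the WL hierarchy).**

1. For every $k\ge1$,
$$\tau(k)\le \mathrm{wl}(k)\le\lceil k/2\rceil+1.$$
The upper bound is attained for $k\le6$, and $\mathrm{wl}(k)\ge k/8$ for all sufficiently large $k$.
2. For every fixed $d\ge2$, as $k\to\infty$,
$$(1/2-o(1))\,k\le \mathrm{mk}_d(k)\le\lceil k/2\rceil-1 .$$

All lower bounds are witnessed by unlabelled pairs that a DGN decides.

The strictness result of [3] corresponds to $\mathrm{wl}(1)\ge2$. Theorem 2.1 is proved in appendix A.4 from the next two theorems, whose proofs are in appendices A.2 and A.3.

**Theorem 2.2 (Two signs per mark).** Every $k$-simple graph $G$ has a tuple $\bar u$ of at most $\lceil k/2\rceil-1$ nodes with the following property. Suppose that $H$ is $k$-simple and that $(H,\bar u')$ is 2-WL-equivalent to $(G,\bar u)$ for some $\bar u'$. Then the signs of the eigenvectors of $H$ can be chosen so that $G$ and $H$, with $(\phi_1,\dots,\phi_k)$ appended to their labels, are 1-WL-equivalent. In particular, no DGN with $k$ eigenvectors separates them.

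**Theorem 2.3 (Separation from a base graph).** Let $\Gamma$ be connected, with minimum degree at least 2 and cyclomatic number $k$. Let $d\ge1$ and $m\ge0$, and suppose that $\Gamma-S$ has treewidth greater than $d$ whenever $|S|\le m$. For each item below there are connected unlabelled graphs $G_0,G_1$ that satisfy it and are not distinguished by $d$-WL with $m$ marks. In (b) and (c), assume that $\Gamma$ is cubic.

- **(a)** The graphs are $k$-simple, and a DGN with $k$ eigenvectors decides them.
- **(b)** The graphs have maximum degree 6 and are $(2k-1)$-simple, and a DGN with $2k-1$ eigenvectors decides them.
- **(c)** The eigenvalue $\lambda_1$ has multiplicity $k$. For every $\eta>0$, some DGN using a single uniformly random unit eigenvector of $\lambda_1$ outputs $b$ on $G_b$ with probability at least $1-\eta$.

### 2.5 Choosing signs and bases

The experiments in [3] use the entrywise absolute value $|B^i_{dx}x|$ in place of $B^i_{dx}x$. This variant obeys a bound like that of [25], proved in appendix A.5.

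**Theorem 2.4 (Absolute values).** For every $k$, a DGN that uses $|B^i_{dx}x|$ in place of $B^i_{dx}x$ has equal outputs on 2-WL-equivalent $k$-simple graphs.

For repeated eigenvalues, [3] suggests sampling the basis. We take an independent uniformly random orthonormal basis of each eigenspace and keep $\phi_1,\dots,\phi_k$. The following bound is proved in appendix A.6.

**Theorem 2.5 (Repeated eigenvalues).** Let $K$ be the dimension of the sum of the eigenspaces of $\lambda_1,\dots,\lambda_k$ in $G$. If $H$ is $(K+1)$-WL-equivalent to $G$, then no DGN with $k$ eigenvectors separates them.

By theorem 2.3(c), applied to the cubic graphs of appendix A.4, linear dependence on $K$ is necessary even when $k=1$.

## 3 Implementation of the separating graphs

Fix a vertex $u_0$ and a spanning tree of $\Gamma$, and let $e_1,\dots,e_k$ be the edges outside the tree. Write $E(u)$ for the set of edges at $u$. For $b\in\{0,1\}$, the Cai–Fürer–Immerman graph [5] has the *classes*

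$$
P_e=\{(e,0),(e,1)\},\qquad
M_u=\Big\{(u,y): y\in\mathbb F_2^{E(u)},\ \textstyle\sum_e y_e=b\,[u=u_0]\Big\},
$$

and the edges $(u,y)\sim(e,y_e)$ for $e\in E(u)$.

For each class, add a *hub* adjacent to all its nodes, and attach a pendant path to the hub. These paths have distinct positive lengths, independent of $b$. Call the resulting connected graph $Y_b$. Now let $N$ be a sufficiently large integer.

**Dense graphs, for (a) and (c).** For each $i$, add a complete bipartite graph with sides $Q_i^0,Q_i^1$ of size $n_i$. Here $(e_i,j)\in Q_i^j$, and all other nodes are new. Add one isolated node $z$ and call the result $Z_b$. Let $G_b$ be the complement of $Z_b$. Take $n_i=(2k+1-i)N$ for (a), and $n_i=N$ for (c).

**Sparse graphs, for (b).** Attach a path of $\ell_i=(k+i)N$ new nodes to each of the two nodes of $P_{e_i}$. Call the result $G_b=Z_b$. Its maximum degree is 6.

The network first recognizes the classes by mean aggregation. One directional layer then tells apart the two nodes of each $P_{e_i}$. Further mean layers propagate this information along the spanning tree and recover $b$.

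## 4 Results and discussion

### 4.1 How many eigenvectors are needed

Theorem 2.1 gives the following values.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | large |
|---|---|---|---|---|---|---|---|
| $\mathrm{wl}(k)$ | 2 | 2 | 3 | 3 | 4 | 4 | between $k/8$ and $\lceil k/2\rceil+1$ |

To separate some $d$-WL-equivalent pair, at least $2d-1$ eigenvectors with simple eigenvalues are necessary. This many suffice for $d\le3$, and $8(d+1)$ suffice for large $d$. In particular, exactly three are needed to escape the bound known as 3-WL. By theorem 2.3(b), $O(d)$ eigenvectors also suffice at maximum degree 6.

### 4.2 Comparison to the literature

The closest lower bound is that of Hordan, Dym and Seppelt [12]. They start from Cai–Fürer–Immerman graphs over cubic graphs of large treewidth and use the sign functions $(-1)^{y_e}$ to build eigenvectors. We use both ingredients. They then prescribe a whole eigendecomposition, which produces edge weights. Our graphs are unweighted and can have bounded degree. The useful eigenvectors occupy the lowest Laplacian frequencies, and the network reads them only through (1). On the other hand, our graphs are larger, and we do not claim that their entire spectrum is simple.

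That 2-WL determines eigenspace projections is known [10, 20, 25]. Marking one node per eigenvector then gives $\mathrm{wl}(k)\le k+1$. Theorem 2.2 halves the number of marks, and theorem 2.1(2) shows that this saving is asymptotically optimal.

Independent random node features are known to exceed every WL level [1]. In theorem 2.3(a,b), no randomness is needed.

## 5 Conclusion

The advantage of DGNs over 1-WL is the first step of a hierarchy whose height grows linearly with the number of eigenvectors, provided the directional derivatives keep their signs. We found the leading constant for marking tests. For the plain WL hierarchy, the gap between $1/8$ and $1/2$ remains open. Our results concern the existence of weights and make no claim about training.

## A Appendix - Mathematical proofs

### A.1 Definable functions

Fix two 2-WL-equivalent graphs $G,H$, possibly marked. We consider tuples of at most three nodes, all from the same graph. The *type* of a tuple is the set of $C^3$ formulas it satisfies. A function on the tuples of both graphs is **definable** if it takes equal values on tuples of equal type. Sums always run over the graph containing the other arguments. We use two standard facts.

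- **(D1)** Labels, marks, equality and adjacency are definable. So is any function of definable functions of subtuples.
- **(D2)** If two tuples of length at most two have equal type, then each type occurs equally often among their extensions by one node. This includes the empty tuples of $G$ and $H$. Hence summing a definable function over one argument gives a definable function.

**Lemma A.1 (Projections; see [10, 20, 25]).** The graphs $G,H$ have the same Laplacian spectrum. If $\lambda_i$ is simple, then $(r,w)\mapsto\phi_i(r)\phi_i(w)$ is definable.

*Proof.* The entries of $L$ are definable, and so are those of $L^{j+1}$, by induction from $(L^{j+1})_{rw}=\sum_x(L^j)_{rx}L_{xw}$. All traces therefore agree, and so do the spectra. The projection onto an eigenspace is then the same polynomial in $L$ for both graphs. ∎

### A.2 Proof for theorem 2.2 (Two signs per mark)

**Choosing the marks.** Fix the eigenvectors of $G$. For $J\subseteq\{1,\dots,k\}$ and $s\in\{\pm1\}^J$, let $c^0_s(w)$ consist of the original label of $w$, the values $\phi_i(w)$ for $i\notin J$, and the values $s_i\phi_i(w)$ for $i\in J$. Refine by

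$$c_s^{t+1}(w)=\big(c_s^t(w),\{\!\{c_s^t(x):x\sim w\}\!\}\big).$$

Call $w$ *mixed at round $t$* if the function $s\mapsto c_s^t(w)$ depends on at least two coordinates. A *junction* for $J$ is a node of $G$ that is mixed at the first round at which any node of $G$ is mixed.

Start with $J_0=\{1,\dots,k\}$. While $J_j$ has a junction, choose one and call it $u_{j+1}$. Obtain $J_{j+1}$ by deleting two indices on which its colour depends at that first round. The process stops after $q\le\lfloor k/2\rfloor$ steps.

Put $m=\min(q,\lceil k/2\rceil-1)$ and $\bar u=(u_1,\dots,u_m)$. Either $q=m$, or $q=m+1$ and $J_q=\emptyset$.

Now let $(H,\bar u')$ be as in the theorem. Definability refers to these two marked graphs. Regard $\phi_i$ and $c^t_s$ as functions on $\Omega=V(G)\sqcup V(H)$.

**Lemma A.2 (Colours are affine until signs meet).** Suppose that $\phi_i$ is definable for every $i\in\{1,\dots,k\}\setminus J$, and that no node of $G$ is mixed before round $t$. Then the colours of round $t$ have an injective encoding by vectors such that, for all $w\in\Omega$ and all $s$,

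$$\operatorname{code}(c_s^t(w))=\mathbf a(w)+\sum_{i\in J}s_i\mathbf b_i(w), \tag{2}$$

where $\mathbf a(w)$ and $\phi_i(r)\mathbf b_i(w)$ are definable. If no node of $G$ is mixed at round $t$ either, the encoding can be taken to be one-hot.

The $\mathbf b_i$ play the role of sign equivariant features [15].

*Proof.* First note two consequences of (2). By injectivity, the colour of $w$ depends on $s_i$ exactly when $\mathbf b_i(w)\ne0$. Also,

$$\mathbf b_i(w)\mathbf b_i(w)^{\top}=\sum_r\big(\phi_i(r)\mathbf b_i(w)\big)\big(\phi_i(r)\mathbf b_i(w)\big)^{\top}$$

is definable, so the set $\{\pm\mathbf b_i(w)\}$ is definable.

For $t=0$, use the vector listing the label and the signed eigenvector values. Lemma A.1 gives the required definability.

Assume (2) at round $t$, and assume that no node of $G$ is mixed at that round. Every node type of $H$ occurs in $G$. Hence every $w\in\Omega$ has at most one nonzero $\mathbf b_i(w)$.

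Let $\mathbf e[\cdot]$ be a one-hot encoding of the finitely many codes that occur. If $\mathbf b_i(w)\neq0$, put

$$\alpha(w)=\tfrac12\big(\mathbf e[\mathbf a+\mathbf b_i]+\mathbf e[\mathbf a-\mathbf b_i]\big),\qquad
\beta_i(w)=\tfrac12\big(\mathbf e[\mathbf a+\mathbf b_i]-\mathbf e[\mathbf a-\mathbf b_i]\big),$$

with $\mathbf a,\mathbf b_i$ evaluated at $w$. Put $\beta_j(w)=0$ whenever $\mathbf b_j(w)=0$, and $\alpha(w)=\mathbf e[\mathbf a(w)]$ if all $\mathbf b_j(w)$ vanish. The one-hot colour of $w$ is then $\alpha(w)+\sum_i s_i\beta_i(w)$.

The function $\alpha$ depends only on $\mathbf a$ and the sets $\{\pm\mathbf b_i\}$, so it is definable. Both $\rho=|\phi_i(r)|$ and $\mathbf v=\phi_i(r)\mathbf b_i(w)$ are definable. The product $\phi_i(r)\beta_i(w)$ is zero if $\mathbf v=0$, and otherwise equals

$$\tfrac{\rho}{2}\big(\mathbf e[\mathbf a(w)+\mathbf v/\rho]-\mathbf e[\mathbf a(w)-\mathbf v/\rho]\big).$$

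It is therefore definable, which proves the one-hot assertion.

Encode the next colour by the node's one-hot vector together with the sum of those of its neighbours. This encoding is injective and has the form (2), with coefficients

$$\Big(\alpha(w),\sum_{x\sim w}\alpha(x)\Big)\quad\text{and}\quad\Big(\beta_i(w),\sum_{x\sim w}\beta_i(x)\Big).$$

The required definability follows from (D1) and (D2) on the triples $(r,w,x)$. ∎

**Each mark fixes two signs.** We show by induction on $j\le m$ that, after changing signs in $H$, every $\phi_i$ with $i\notin J_j$ is definable. For $j=0$ there is nothing to prove.

Let $j<m$. Apply lemma A.2 to $J_j$ at the round of its junction $u=u_{j+1}$. Let $u'$ bear the corresponding mark in $H$. The nodes $u,u'$ have equal type. For each of the two deleted indices $i$, we therefore have

$$\mathbf b_i(u')=\sigma_i\mathbf b_i(u)\neq0\quad\text{for some }\sigma_i\in\{\pm1\}. \tag{3}$$

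The function $r\mapsto\sum_w[w\text{ has mark }j+1]\,\phi_i(r)\mathbf b_i(w)$ is definable. It equals $\phi_i(r)\mathbf b_i(u)$ on $G$ and $\sigma_i\phi_i(r)\mathbf b_i(u)$ on $H$. Multiplying $\phi_i$ by $\sigma_i$ on $H$ thus makes it definable. This completes the induction.

**The case $q=m$.** The set $J_m$ has no junction. Apply the one-hot form of lemma A.2 at round $t=|\Omega|$, when refinement is stable. The colour histogram of $G$ is $\mathbf a^G+\sum_i s_i\mathbf b_i^G$, where the superscript denotes summation over $G$. The same formula holds for $H$.

By (D2), $\mathbf a^G=\mathbf a^H$. For $i\in J_m$, choose $r\in V(G)$ with $\phi_i(r)\ne0$ and $r'\in V(H)$ of equal type. Then $|\phi_i(r)|=|\phi_i(r')|$, and (D2) gives $\phi_i(r)\mathbf b_i^G=\phi_i(r')\mathbf b_i^H$. Hence $\mathbf b_i^H=\pm\mathbf b_i^G$. Choosing each remaining sign of $H$ accordingly makes the stable histograms equal.

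**The case $q=m+1$.** Here $J_m$ has two elements and a junction $u$. Choose $u'\in V(H)$ of the same type. Lemma A.2 again gives (3) for both indices, and we change the signs in $H$ by these $\sigma_i$.

If $(u,r)$ and $(u',r')$ have equal type, then $r$ and $r'$ now have equal labels and equal values of all $k$ eigenvectors. By induction they have equal colours at every round. Indeed, (D2) gives a bijection $x\mapsto x'$ for which $(u,r,x)$ and $(u',r',x')$ have equal type. It matches the neighbours of $r$ with those of $r'$ and preserves their previous colours. Applying (D2) to $u,u'$ now shows that the histograms agree.

**Consequence for DGNs.** By (1), the output of a DGN is determined by the 1-WL class of the graph labelled by its eigenvectors. Applying the same sign vector to both graphs preserves their equivalence. Their output distributions therefore coincide. ∎

### A.3 Proof for theorem 2.3 (Separation from a base graph)

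We use the graphs of section 3.

#### Step 1: the test fails

We adapt the strategy of Dawar and Richerby [6]. Assign a *base vertex* of $\Gamma$ to each node as follows.

- Use $u$ for $M_u$, its hub and the hub's path.
- Use a fixed endpoint of $e$ for $P_e$, its hub, the hub's path, and any bipartite graph or long paths added at $P_e$.
- Use $u_0$ for $z$.

For $f\in\mathbb F_2^{E(\Gamma)}$, let $\pi_f$ send $(e,j)$ to $(e,j+f_e)$ and $(u,y)$ to $(u,y+f|_{E(u)})$. It exchanges the two sides or long paths added at $P_e$ when $f_e=1$, and fixes all other nodes.

Say that $f$ has *defect $v$* if $\sum_{e\in E(u)}f_e=[u=u_0]+[u=v]$ in $\mathbb F_2$ for all $u$. In that case $\pi_f$ is an isomorphism $G_0-M_v\to G_1-M_v$. A path from $u_0$ to $v$ gives such an $f$. Adding a path from $v$ to $v'$ moves the defect to $v'$.

Fix a sequence of $m$ base vertices, and let $S$ be its set of entries. Since $\Gamma-S$ has treewidth at least $d+1$, it has a haven [22]. That is, to each $X\subseteq V(\Gamma)$ with $|X|\le d+1$ we can assign a component $\mathcal H(X)$ of $\Gamma-S-X$, so that $\mathcal H(X')\subseteq\mathcal H(X)$ whenever $X\subseteq X'$.

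Choose $f$ with defect in $\mathcal H(\emptyset)$. Then $\pi_f$ is a bijection between the $m$-tuples of $G_0$ and of $G_1$ that have the given base sequence. It suffices to show that corresponding marked graphs are $d$-WL-equivalent.

Duplicator maintains an $f$ such that $\pi_f$ matches the marks and the pebbles, and such that its defect $v$ lies in $\mathcal H(X)$. Here $X$ is the set of base vertices of the pebbled nodes. Lifting a pebble preserves this property and leaves $|X|\le d$.

For each base vertex $u$, choose a path inside $\mathcal H(X)$ from $v$ to $\mathcal H(X\cup\{u\})$, and add it to $f$ to obtain $f_u$. Duplicator plays the map that equals $\pi_{f_u}$ on the nodes with base vertex $u$. This is a bijection because the defect of $f_u$ is not $u$. The added path has no edge incident with $S\cup X$, so $\pi_{f_u}$ still matches all marks and pebbles. If Spoiler chooses a node with base vertex $u$, Duplicator continues with $f_u$. The position is always a partial isomorphism, so Duplicator wins.

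#### Step 2: splitting the pairs reveals $b$

In $Z_b$, the nodes of degree at most 2 are those on pendant paths, and $z$ if present. Colour refinement therefore recognizes each hub by the length of its path. It then recognizes each class as the set of neighbours of its hub that have degree at least 3.

Two labelled graphs are 1-WL-equivalent exactly when their complements are, and their joint stable partitions then coincide. Indeed, a joint equitable partition with equal class sizes in both graphs remains equitable under complementation. By step 1, the classes are thus recognizable in $G_0,G_1$ as well.

**Lemma A.3 (Propagation).** Label $G_0$ and $G_1$ in any way that gives different labels to the two nodes of each $P_{e_i}$. The labelled graphs are not 1-WL-equivalent.

*Proof.* Suppose that they are, and pass to $Z_0,Z_1$. Call $e$ *resolved* if the two nodes of $P_e$ have different stable colours in each graph.

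Suppose that all edges at $u$ except possibly $e$ are resolved. By parity, two nodes of $M_u$ differ in some coordinate other than $e$, so they have different colours. The two nodes of $P_e$ have disjoint nonempty neighbourhoods in $M_u$. Hence $e$ is resolved too. Removing the leaves of the spanning tree one at a time shows that every edge is resolved.

Define $f_e$ by requiring that $(e,0)$ in $Z_0$ and $(e,f_e)$ in $Z_1$ have the same colour. The node $(u,0)$ of $Z_0$ shares its colour with some $(u,y)$ of $Z_1$, and their neighbours force $y=f|_{E(u)}$. Thus $\sum_{e\in E(u)}f_e=[u=u_0]$ for every $u$. Summing over $u$ gives $0=1$ in $\mathbb F_2$. ∎

#### Step 3: the network

In cases (a) and (b), we verify below that both graphs have the following property.

> **(∗)** For each $i$, one of the eigenvectors used takes nonzero values of opposite signs on $P_{e_i}$ and vanishes at a common neighbour $h$ of these two nodes. Here $h=z$ in (a), and $h$ is the hub of $P_{e_i}$ in (b).

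There are only finitely many inputs, namely two graphs with their sign choices, and an MLP realizes any function on a finite set. Given one-hot features, the mean and the degree determine the multiset of neighbouring features. A DGN can therefore simulate colour refinement on all these inputs simultaneously, as in [17, 24].

The network first computes the indicator $\mathbf 1_h$ of each required node $h$. For $v\in P_{e_i}$ and the eigenvector $\phi_j$ given by (∗),

$$(B^j_{dx}\mathbf 1_h)(v)=\frac{-\phi_j(v)}{\sum_{u\sim v}|F^j_{vu}|+\epsilon}. \tag{4}$$

One layer that records all these derivatives therefore splits every $P_{e_i}$, for every choice of signs.

The network then runs colour refinement again. By lemma A.3, no final histogram from $G_0$ equals one from $G_1$. The readout can thus return $b$.

#### Step 4: the spectrum in (a)

Write $L(Z_b)=T+R$, where $T$ is the Laplacian of the added bipartite graphs and $R$ is that of $Y_b$, both padded with zeros. We have $0\preceq R\preceq cI$ with $c$ independent of $N$.

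The Laplacian of $K_{n_i,n_i}$ has eigenvalues $0$, $n_i$ and $2n_i$. The last is simple, with unit eigenvector $\psi_i$ equal to $(-1)^j(2n_i)^{-1/2}$ on $Q_i^j$. The values $2n_1>\dots>2n_k$ are the $k$ largest eigenvalues of $T$, and each is at distance at least $2N$ from all its other eigenvalues.

Suppose $2N>c$. By Weyl's inequalities, the $k$ largest eigenvalues $\mu_i$ of $L(Z_b)$ are simple and satisfy $\mu_i\in[2n_i,2n_i+c]$. A unit eigenvector $\phi$ for $\mu_i$ satisfies

$$\|(T-2n_i)\phi\|=\|(\mu_i-2n_i-R)\phi\|\le c. \tag{5}$$

Its component orthogonal to $\psi_i$ therefore has norm at most $c/(2N)$. The entries of $\psi_i$ on $P_{e_i}$ have absolute value at least $(4kN)^{-1/2}$. For large $N$, it follows that $\phi$ has nonzero values of opposite signs on $P_{e_i}$. Also $\phi(z)=0$, since $z$ is isolated in $Z_b$ and $\mu_i>0$.

In $G_b$, the node $z$ is adjacent to all others, so $G_b$ is connected. On $\mathbf 1^\perp$ we have $L(G_b)=|V(G_b)|\,I-L(Z_b)$. The vectors just found are therefore $\phi_1,\dots,\phi_k$ of $G_b$, and their eigenvalues are simple. This proves (∗) and (a).

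#### Step 5: invariant subspaces for cubic $\Gamma$

For $e_i=uv$, let $\mathcal A_i$ be spanned by the following functions, each extended by zero:

- $(-1)^{y_{e_i}}$ on $M_u$, and separately on $M_v$;
- $(-1)^j$ on the nodes $(e_i,j)$;
- in the dense case, $(-1)^j$ on the sets $Q_i^j\setminus P_{e_i}$;
- in the sparse case, for each $p$, the function $(-1)^j$ on the $p$-th nodes of the long paths at $(e_i,j)$.

These functions sum to zero on every class. Since $\Gamma$ is cubic, for $e'\in E(u)\setminus\{e_i\}$ the two neighbours of $(e',j)$ in $M_u$ have different values of $y_{e_i}$. The same holds at $v$. It follows that $\mathcal A_i$ is invariant under $L(Z_b)$, and that the spaces $\mathcal A_i$ are orthogonal to each other and to $\mathbf 1$. Functions in $\mathcal A_i$ vanish on all hubs, on $z$, and on $P_e$ for $e\ne e_i$.

#### Step 6: the spectrum in (b)

Let $\Sigma$ be the tree obtained from $G_b$ by contracting $Y_b$ to one centre. It has two legs of each length $\ell_i=a_iN$, where $a_i=k+i$.

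*The spectrum of $\Sigma$.* Write an eigenvalue in $(0,4)$ as $2-2\cos\theta$. On a leg of length $\ell$, an eigenvector is a multiple of $\cos((\ell+\frac12-p)\theta)$, where $p$ is the distance from the centre.

Put $t_i=\pi/(2a_i)$ and $g(t)=\sum_i\tan(a_it)$. Then $t_k<\dots<t_1<3t_k$. Choose $t^*\in(t_1,3t_k)$ so that $g<0$ on $(t_1,t^*]$. Consider $\theta=t/N$ with $0<t\le t^*$ and $N$ large.

In this range, $\cos((\ell_i+\frac12)\theta)$ vanishes only at $\theta_i=\pi/(2\ell_i+1)$. Each $\theta_i$ gives a simple eigenvalue. Its eigenvector is supported on the two legs of length $\ell_i$ and takes opposite values on them.

For every other $\theta$, an eigenvector is determined by its value at the centre. The eigenvalue equation at the centre becomes

$$\sum_i\tan\big((a_i+\tfrac1{2N})t\big)-(k-1)\tan\tfrac{t}{2N}=0.$$

The left side vanishes at $0$, increases strictly on each interval without poles, and converges to $g$ locally uniformly away from the $t_i$. It has exactly one root between consecutive poles and no other root in $(0,t^*]$. These roots converge to the roots of $g$, which lie strictly between the $t_i$.

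Consequently, the numbers $N^2\lambda_j(\Sigma)$ for $1\le j\le2k-1$ converge to distinct positive limits, the largest being $t_1^2$. Also $\liminf N^2\lambda_{2k}(\Sigma)>t_1^2$. Since $\theta=3\theta_k$ gives a further eigenvalue, $\lambda_{2k}(\Sigma)=O(N^{-2})$.

*Comparison with $G_b$.* We claim that $\lambda_j(G_b)/\lambda_j(\Sigma)\to1$ for $1\le j\le2k$.

Extending a function on $\Sigma$ by its central value on all of $Y_b$ preserves its energy $f^\top Lf$ and does not decrease its norm. By the min-max principle, $\lambda_j(G_b)\le\lambda_j(\Sigma)$.

Conversely, let $f$ be a unit vector in the span of $\phi_0,\dots,\phi_j$ of $G_b$. Its energy is $O(N^{-2})$, so it varies by $O(N^{-1})$ on the fixed connected graph $Y_b$. Some node has $|f|\le N^{-1/2}$, and the diameter is $O(N)$. By Cauchy–Schwarz along a path, $|f|=O(N^{-1/2})$ everywhere.

Fix a node $x_0$ of $Y_b$. Define $\tilde f$ on $\Sigma$ by giving the centre the value $f(x_0)$, and by adding $f(x_0)-f(x)$ to $f$ on the leg attached at $x$. The map $f\mapsto\tilde f$ is linear and does not increase energy. Moreover, $\|\tilde f\|=1+O(N^{-1/2})$ uniformly in $f$. The min-max principle gives $\lambda_j(\Sigma)\le(1+o(1))\lambda_j(G_b)$, proving the claim. In particular, $G_b$ is $(2k-1)$-simple for large $N$.

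*Property (∗).* The eigenvector of $\Sigma$ at $\theta_i$, extended by zero, lies in $\mathcal A_i$. Its Rayleigh quotient is at most $(t_1^2+o(1))N^{-2}<\lambda_{2k}(G_b)$. The least eigenvalue of $L$ on $\mathcal A_i$ is therefore among $\lambda_1,\dots,\lambda_{2k-1}$.

In the normalized spanning basis of step 5, the matrix of $L$ on $\mathcal A_i$ is symmetric and irreducible, with nonpositive off-diagonal entries. By Perron–Frobenius, its lowest eigenvector has no zero coefficient. This eigenvector has opposite nonzero values on $P_{e_i}$ and vanishes at the hub. This proves (∗) and (b).

#### Step 7: case (c)

With $n_i=N$, the matrix of $L(Z_b)$ on $\mathcal A_i$ is independent of $i$. Its largest eigenvalue $\mu$ is at least $2N$, because $\psi_i\in\mathcal A_i$. By Weyl's inequalities, $\mu\le2N+c$, and at most $k$ eigenvalues of $L(Z_b)$ exceed $N+c$. For $N>c$, therefore, $\mu$ is the largest eigenvalue of $L(Z_b)$, and its eigenspace has an orthonormal basis $\chi_1,\dots,\chi_k$ with $\chi_i\in\mathcal A_i$. This is the eigenspace of $\lambda_1(G_b)$.

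The vector $\chi_i$ is orthogonal to $\psi_j$ for $j\ne i$. By (5), its component orthogonal to $\psi_i$ has norm at most $c/N$. Thus $\chi_i$ is nonzero on $P_{e_i}$ for large $N$.

A random unit eigenvector almost surely has a nonzero coefficient on every $\chi_i$. It then has opposite nonzero values on every $P_{e_i}$ and vanishes at $z$.

Choose $\delta>0$ so that, in each graph, with probability at least $1-\eta$ all the values (4) with $h=z$ have modulus at least $\delta$. A ReLU MLP can divide the derivative by $\delta$, clip it to $[-1,1]$, and set it to zero outside the recognizable set $\bigcup_iP_{e_i}$. On the stated event, the result is one of finitely many labellings covered by lemma A.3. We conclude as in step 3. ∎

### A.4 Proof for theorem 2.1 (Comparison with the WL hierarchy)

**Upper bounds.** Put $m=\lceil k/2\rceil-1$, and pad the tuple $\bar u$ of theorem 2.2 to length $m$. If $d\ge2$ and $d$-WL with $m$ marks does not distinguish $G,H$, then a suitable $\bar u'$ exists by definition.

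If instead $G,H$ are $(m+2)$-WL-equivalent, let Spoiler place $m$ of the $m+3$ pebbles on $\bar u$ and leave them there. Duplicator's answer $\bar u'$ gives 2-WL-equivalent marked graphs. In both cases, theorem 2.2 shows that no DGN with $k$ eigenvectors separates $G,H$.

**The bound $\mathrm{wl}(k)\ge\tau(k)$.** Take a graph attaining $\tau(k)\ge2$ and repeatedly delete its leaves. This changes neither its treewidth nor its cyclomatic number. Apply theorem 2.3(a) with $m=0$ and $d=\tau(k)-1$.

**Small $k$.** The triangle, $K_4$ and the Wagner graph have cyclomatic numbers $1,3,5$ and treewidths $2,3,4$; see [2] for the last. Gluing on a triangle at one vertex shows that $\tau$ is nondecreasing. Thus $\tau(k)\ge\lceil k/2\rceil+1$ for $k\le6$.

**Large $k$.** Random cubic graphs have asymptotic edge isoperimetric number at least $1/4.95$ ([14]; see also [13]). Hence, for large $n=2k-2$, there is a cubic graph $\Gamma$ on $n$ vertices in which every set $U$ with $|U|\le n/2$ has at least $0.201|U|$ outgoing edges. It is connected and has cyclomatic number $k$.

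There is a set $S$ of at most $\operatorname{tw}(\Gamma)+1$ vertices such that every component of $\Gamma-S$ has at most $n/2$ vertices [21]. Summing over these components gives $3|S|\ge0.201(n-|S|)$. For large $k$, therefore,

$$\operatorname{tw}(\Gamma)\ge0.1255(k-1)-1\ge k/8.$$

**Marks.** Fix an integer $R\ge1$. For all large $n=2k-2$, there is a connected cubic graph $\Gamma$ on $n$ vertices with girth greater than $8R+2$. Indeed, a random cubic graph is connected with probability tending to one, and has this girth with probability bounded away from zero [4].

Suppose that $\Gamma'=\Gamma-S$ has treewidth at most $d$. Counting deleted edges and vertices gives

$$|E(\Gamma')|-|V(\Gamma')|\ge k-1-2|S|.$$

We bound the left side by the standard contraction argument for graphs of large girth [8, 23]. Discard the tree components of $\Gamma'$, which can only increase it. Choose a maximal set of centres at pairwise distance greater than $2R$, and partition the vertices by a simultaneous breadth-first search from the centres.

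Each part contains the ball of radius $R$ about its centre, so it has at least $R+1$ vertices. Each part is also spanned by a tree of depth at most $2R$. By the girth condition, every part induces a tree, and two parts are joined by at most one edge.

Contracting the parts thus preserves $|E|-|V|$. It leaves a simple graph with at most $n/(R+1)$ vertices and treewidth at most $d$, hence with at most $dn/(R+1)$ edges. We obtain

$$|S|\ge(k-1)\Big(\frac12-\frac d{R+1}\Big).$$

For every $m$ smaller than the right side, theorem 2.3(a) applies. Hence $\liminf_{k}\mathrm{mk}_d(k)/k\ge\frac12-\frac d{R+1}$. Letting $R\to\infty$ finishes the proof. ∎

### A.5 Proof for theorem 2.4 (Absolute values)

We show by induction on the layers that the features $x$ are definable, without marks. This holds for the input labels.

By lemma A.1, both $(F^i_{vu})^2$ and $\phi_i(r)F^i_{vu}$ are definable. Hence so are the denominators in (1) and $B^i_{av}x$, as well as the degree and the mean. If $y$ is a coordinate of $B^i_{dx}x$, then $\phi_i(r)y(v)$ is definable by summation over $u$. Therefore

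$$|y(v)|=\Big(\sum_r(\phi_i(r)y(v))^2\Big)^{1/2}$$

is definable, and so are the next features. By (D2), the averaged final features agree on the two graphs. ∎

### A.6 Proof for theorem 2.5 (Repeated eigenvalues)

We mark a spanning set, as is done for point clouds in [7]. By lemma A.1 the graphs are cospectral, so corresponding eigenspace projections $\Pi,\Pi'$ are given by the same polynomial in the two Laplacians.

Choose a $K$-tuple $\bar u$ in $G$ such that, for each eigenspace used, the vectors $\Pi\mathbf 1_{u_j}$ span it. Playing $K$ of the $K+2$ pebbles on $\bar u$ gives a tuple $\bar u'$ for which $(G,\bar u)$ and $(H,\bar u')$ are 1-WL-equivalent.

The class of functions of the joint stable colour is closed under $L$. Hence $\Pi\mathbf 1_{u_j}$ and $\Pi'\mathbf 1_{u'_j}$ are the same function of that colour. Since the colour histograms agree, these two families of vectors have the same Gram matrix.

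The assignment $\Pi\mathbf 1_{u_j}\mapsto\Pi'\mathbf 1_{u'_j}$ therefore extends to an isometry between the eigenspaces, which have equal dimension. It maps each eigenvector of $G$ to the same function of the stable colour on $H$. It also maps a uniformly random orthonormal basis to a uniformly random orthonormal basis. Under this coupling, the graphs labelled by their eigenvectors are always 1-WL-equivalent. The output distributions are thus equal. ∎
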